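# Inference on Latent Links in Spatial Panel Networks with Dominant Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how precisely a given link of a spatial panel network can be learned from $n$ periods, and how the answer depends on the network. The interaction matrix $A$ is a multiple of a recorded matrix plus a deviation with at most $k$ nonzero entries per row. Its column sums are unrestricted, so it may contain dominant units. With unit-specific instruments, a maximum principle gives identification uniformly in the number of units. This confirms, for such instruments, a conjecture of Chernozhukov, Huang and Wang on star networks, although their eigenvalue conditions fail there. Our main result determines the optimal error for every network. For the effect of unit $l$ on a non-dominant unit it is $n^{-1/2}(1+\sum_{i\le k^2}A_{(i)l}^2)^{1/2}$ up to logarithmic factors, where $A_{(i)l}$ is the $i$-th largest weight placed on $l$. Neither logarithmic factor can be removed. A polynomial-time procedure attains this rate without knowing which units are dominant. It yields simultaneous confidence intervals and asymptotically normal $t$-statistics.

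*Keywords*: debiasing, dominant units, instrumental variables, minimax rates, spatial panel data

## 1 Introduction

Economic networks often contain a few units on which many others depend, such as large banks or general-purpose suppliers (Acemoglu et al., 2012). Pesaran and Yang (2021) and Lee, Yang and Yu (2023) study spatial models with such dominant units when the weight matrix is known. A separate literature estimates the links from panel data. Examples are de Paula, Rasul and Souza (2025) and Lam and Souza (2020), the latter adding a sparse adjustment to prespecified matrices. Juodis, Kapetanios and Sarafidis (2026) obtain exact recovery when links are sufficiently strong and each equation has boundedly many true and proxy links.

Chernozhukov, Huang and Wang (2021), henceforth CHW, develop uniform inference on a sparse deviation from a recorded network. Their stability condition restricts only row sums, and in their Appendix D.2 they conjecture that a divergent column sum, as in a star, does not obstruct identification. Their theorems, however, need eigenvalue conditions that a star violates. The case matters: the most prominent unit in their application is a bank with 23 estimated outgoing links.

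In this paper we ask which feature of the network determines the precision attainable for a given link. Call $i$ a *follower* of $l$ if $A_{il}\ne0$. We find that the answer is the sum of the squared weights of the $k^2$ closest followers of $l$. The column sum, which is the usual measure of dominance, does not determine it.

Our contribution has three parts. First, we show that row-sum stability alone implies the identification inequality needed by the Dantzig selector. Second, we construct confidence intervals whose lengths adapt, link by link, to the unknown network. Third, we prove a lower bound around every stable network that matches these lengths up to logarithms. Two networks with the same relevant columns attain the two ends of the logarithmic range.

The closest statistical results concern linear functionals of a sparse vector (Collier, Comminges and Tsybakov, 2017; Cai and Guo, 2017; Xie and Huang, 2025, 2026). In the sequence model, Xie and Huang (2025) find the exact rate, and the norm of the $k^2$ largest loadings appears in their bounds. There the loading is known. Here its role is played by a column of the unknown matrix, the regressors are endogenous, and the condition number can be of order $p$. Breunig, Mammen and Simoni (2020) allow ill-posedness in debiased instrumental variable estimation, at rates that reflect the vanishing eigenvalues. In a network we show that sparsity caps the loss at order $k$, up to logarithms.

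Several of our tools have precedents:

- Diagonal dominance replaces eigenvalue conditions in the undirected graphical models of Kelner et al. (2020).
- Trading exact orthogonality for variance follows Javanmard and Montanari (2014), and the dual modulus argument follows Donoho (1994).
- Iterating on fresh blocks of data resembles Gross (2011).
- Moment-matching priors come from Lepski, Nemirovski and Spokoiny (1999).
- Cai and Jin (2010) and Kotekal and Gao (2025) show that sparse outliers can conceal a common shift, and that Fourier methods partly undo this.

We use the following notation. For a vector, $|x|_a$ is the $\ell_a$ norm and $|x|_0$ counts nonzero entries. The unit vectors are $e_i$. For a matrix, $|M|_\infty$ is the largest absolute row sum and $|M|_{\max}$ the largest absolute entry. The map $\mathcal T_m$ keeps the $m$ entries of largest magnitude and sets the others to zero, with non-integer $m$ rounded up. The norm $|x|_{[m]}=|\mathcal T_mx|_2$ satisfies, for integers $m\le m'$,
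$$|x|_\infty\le|x|_{[m]}\le\sqrt m\,|x|_\infty,\qquad |x-\mathcal T_mx|_\infty\le\frac{|x|_{[m]}}{\sqrt m},\qquad |x|_{[m']}\le\sqrt{\frac{m'}m}\,|x|_{[m]}.\tag{1}$$
We set $\lambda=\sqrt{(\log p)/n}$, with $p\ge3$. Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the numbers $c$ and $K$ in Section 3.

Section 2 describes the model and the estimator, Section 3 states the main results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Model and Estimation

### 2.1 Model Specification

For $t=1,\dots,n$ and $j=1,\dots,p$, consider the model of CHW with a scalar covariate:
$$y_{j,t}=\rho\,w_j^\top y_t+\delta_j^\top y_t+\beta u_{j,t}+\varepsilon_{j,t}.$$
The recorded network $W$ has rows $w_j^\top$, and the deviation $\Delta$ has rows $\delta_j^\top$. Both have zero diagonal. Put $A=\rho W+\Delta$, with rows $a_j^\top$, and $B=I-A$. Then $By_t=\beta u_t+\varepsilon_t$. Stability means $|A|_\infty\le c<1$, which gives $|B^{-1}|_\infty\le1/(1-c)$.

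The parameter of interest is an exposure
$$\theta=\xi^\top a_j,\qquad \xi_j=0,\quad|\xi|_\infty=1.$$
Taking $\xi=e_l$ gives the link $A_{jl}$, which equals the latent link $\Delta_{jl}$ when $W_{jl}=0$. Taking $\xi$ to be the indicator of a sector gives the exposure of $j$ to that sector.

**DEFINITION 2.1 (Dominance Index).** $\displaystyle H_j(\xi;m)=\min_{s\in\mathbb R}|B(\xi+se_j)|_{[m]}$.

The minimum over $s$ reflects the restriction $A_{jj}=0$. Since $|Bx|_\infty\ge(1-c)|x|_\infty$, we have $H_j(\xi;m)\ge1-c$, and a minimizer satisfies $|s|\le H_j(\xi;m)/(1-c)$. If $j$ is non-dominant, in the sense that $|Be_j|_{[m]}\lesssim1$, the triangle inequality therefore gives
$$H_j(e_l;m)^2\asymp 1+\sum_{i\le m}A_{(i)l}^2,\tag{2}$$
where $|A_{(1)l}|\ge|A_{(2)l}|\ge\cdots$.

To see why followers matter, suppose that many outcomes contain the term $cy_{l,t}$. A link of size $\theta$ to $l$ can then be imitated by $k$ links of size $\theta/(ck)$ to its followers. Only the followers' own shocks distinguish the two explanations.

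### 2.2 Estimation

Let $n_0=\lfloor n/3\rfloor$ and $R=\lceil2\log_2k\rceil$. Take consecutive time blocks $I_0,\dots,I_{R+1}$, with $|I_0|=|I_{R+1}|=n_0$ and $|I_r|=\lfloor2^{r-R-1}n_0\rfloor$ for $1\le r\le R$. Write $\mathsf E_r$ for the average over $I_r$, and define
$$\hat g_r(A',\beta')=\mathsf E_r[(y_t-A'y_t-\beta'u_t)u_t^\top].$$
Let $\mathcal A$ be the set of matrices with zero diagonal and $|A'|_\infty\le1$.

**1. [Estimation]** Find any $\tilde A\in\mathcal A$ and $|\hat\beta|\le K$ with $|\hat g_0(\tilde A,\hat\beta)|_{\max}\le C_1\lambda$. For a trial value $\varrho$, compute the generalized Dantzig selector (GDS; Candès and Tao, 2007; Belloni et al., 2018)
$$\hat A(\varrho)\in\arg\min\Big\{\sum_{j,l}|A'_{jl}-\varrho W_{jl}|:\ A'\in\mathcal A,\ |\hat g_0(A',\hat\beta)|_{\max}\le5C_1\lambda\Big\}.$$
This linear program separates across rows. Let $\hat\delta_j(\varrho)^\top$ be row $j$ of $\hat A(\varrho)-\varrho W$.

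The choice of $\hat\rho$ follows the three cases of (A4) below. In case (i), $\hat\rho=\rho$. In case (ii), $\hat\rho=\tilde A_{j^*l^*}/W_{j^*l^*}$. In case (iii), $\hat\rho$ minimizes over $\lambda\mathbb Z\cap[-K,K]$ the criterion
$$J(\varrho)=\max_j|\hat\delta_j(\varrho)-\mathcal T_k\hat\delta_j(\varrho)|_1+|U(\varrho)|,\qquad U(\varrho)=\frac1p\sum_{(j,l):W_{jl}\ne0}\hat g_0(\hat A(\varrho),\hat\beta)_{jl}.$$
Set $\hat A=\hat A(\hat\rho)$, $\hat B=I-\hat A$ and $\hat g_r=\hat g_r(\hat A,\hat\beta)$.

**2. [Debiasing]** For a loading $x\in\mathbb R^p$, estimate $Bx$ by
$$b_0(x)=\hat Bx,\qquad b_r(x)=\hat Bx-\hat\beta^{-1}\hat g_r\,\mathcal T_{2^r}b_{r-1}(x),\quad r=1,\dots,R.$$
Each round doubles both the number of followers in the instrument and the number of fresh periods.

Given an integer $m\ge k^2$, let $\hat s$ minimize $|b_R(\xi+se_j)|_{[m]}$ over $s\in p^{-1/2}\mathbb Z$ with $|s|\le2\sqrt p/(1-c)$. Put
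$$\hat x=\xi+\hat se_j,\qquad \hat h=\mathcal T_mb_R(\hat x),\qquad\hat H=|\hat h|_2.$$

**3. [Inference]** For simultaneous inference, take $m=k^2$ and $\hat\theta=\hat s-b_R(\hat x)_j$. For a Gaussian limit, use the last block:
$$\check\beta=\hat\beta+\frac1p\operatorname{tr}(\hat B\hat g_{R+1}),\qquad \check\theta=\hat s-\frac{\check\beta}{\hat\beta}\big(\hat B\hat x-\hat\beta^{-1}\hat g_{R+1}\hat h\big)_j.$$

**REMARK 2.1 (Orthogonality).** The instrument $u_t^\top h$ has covariance $\beta B^{-1}h$ with $y_t$. Exact orthogonality to the other coefficients of equation $j$ forces $h\propto B(e_l+se_j)$. With homoskedastic errors, the standard error is then at least of order $H_j(e_l;p)/\sqrt n$, which is $\sqrt{p/n}$ at the center of a star. Truncating the instrument avoids this loss.

## 3 Main Results

Fix $c\in(0,1)$ and $K\ge1$. Let $c_0>0$ be sufficiently small and $C_1$ sufficiently large, depending only on $(c,K)$.

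**(A1)** (Stability and Sparsity) $|A|_\infty\le c$, $|W|_\infty\le1$, $|\rho|\le K$ and $K^{-1}\le|\beta|\le K$. Moreover $\max_j|\delta_j|_0\le k$, where $1\le k\le p$ and $k\lambda\le c_0$.

**(A2)** (Instruments) Given $\mathcal G_t=\sigma(\varepsilon_s,s\le t;\ u_s,s<t)$, the vector $u_t$ has mean zero and identity covariance. Also $\mathsf E(e^{h^\top u_t}\mid\mathcal G_t)\le e^{K^2|h|_2^2/2}$ for all $h$.

**(A3)** (Error Terms) The event $\mathcal E=\{\max_{j,r}\mathsf E_r\varepsilon_{j,t}^2\le K^2\}$ has probability at least $1-\alpha_n$.

**(A4)** (Network Effect) One of the following holds.

- (i) $\rho$ is known.
- (ii) A known pair $(j^*,l^*)$ has $\Delta_{j^*l^*}=0$ and $|Be_{l^*}|_1\le Kk|W_{j^*l^*}|$.
- (iii) $W\ge0$, and the negative part of $A$ has row sums at most $c_0$. Each row of $W$ has at most $c_0^2/\lambda^2$ nonzero entries. After the $2k$ largest entries of each row are deleted, the average row sum of $W$ is at least $1/K$. The numbers $N_l=|We_l|_0$ satisfy $\sum_lN_l^2\le K^2k^2p^2$.

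Assumption (A1) allows $pk$ latent links in total, whereas CHW require the total to be $o(n)$. Assumption (A2) is stronger than their condition on the instruments: each unit needs an observed, unpredictable shifter of its own. In return, (A3) asks little of the errors. They need not be centered, stationary or serially uncorrelated, so they may absorb fixed effects and common factors.

Case (A4)(i) includes $W=0$. Case (ii) quantifies the correctly recorded link assumed by CHW. Case (iii) needs no such link, and it permits on the order of $k^2$ units that everyone follows. The procedure takes $c$, $K$ and the upper bound $k$ as inputs.

### 3.1 Identification and Consistency of the GDS Estimator

The Jacobian of the moments of one equation is $-\beta B^{-\top}$. It is invertible for each $p$, so the issue is uniformity in $p$. Following Gautier and Tsybakov (2011) and CHW, define
$$\kappa_a(k,\nu)=\min\big\{|\beta B^{-\top}d|_\infty:\ |d|_a=1,\ |d_{S^c}|_1\le\nu|d_S|_1\text{ for some }|S|\le k\big\}.$$
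Assumption (A6) of CHW corresponds to $\kappa_a\gtrsim k^{-1/a}$ for $a=1,2$.

**THEOREM 3.1 (Identification).** *If $|A|_\infty\le c$ and $0<\nu<1/c$, then*
$$\kappa_2(k,\nu)\ge\kappa_1(k,\nu)\ge\frac{|\beta|(1-c\nu)}{2(1+\nu)k}.$$
*For the star in which $N$ units place weight $c$ on one center, $\kappa_1(k,\nu)\le|\beta|/(cN)$ whenever $\nu\ge1/c$. For the same star, $\kappa_2(k,\nu)\le|\beta|/\{c(k-1)\}$ for every $\nu>0$ and $2\le k\le N+1$.*

Thus the $\ell_2$ condition fails for stars. The $\ell_1$ condition holds uniformly over stable networks exactly when $\nu<1/c$. This range includes $\nu=1$, which is the cone of the Dantzig selector.

**THEOREM 3.2 (Consistency).** *Under (A1)–(A4), with probability at least $1-\alpha_n-C/p$,*
$$|\hat\beta-\beta|\lesssim\lambda,\qquad|\hat\rho-\rho|+|\hat A-A|_\infty\lesssim k\lambda.$$

### 3.2 Inference Theory for the Debiased Estimators

**THEOREM 3.3 (Simultaneous Inference).** *Assume (A1)–(A4) and take $m=k^2$. Fix any collection of at most $p^2$ pairs $(j,\xi)$, for example all links. There is a constant $C_2$ such that, with probability at least $1-\alpha_n-C/p$, every pair satisfies*
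$$\theta\in[\hat\theta-C_2\lambda\hat H,\ \hat\theta+C_2\lambda\hat H]\qquad\text{and}\qquad\hat H\asymp H_j(\xi;k^2).$$

The next result replaces the conservative constant $C_2$ by a normal quantile. Let $\hat\sigma_j^2=\mathsf E_{R+1}(\hat By_t-\hat\beta u_t)_j^2$.

**THEOREM 3.4 (Linearization).** *Assume (A1)–(A4) and $k^2\le m\le c_0^2/\lambda^2$. With probability at least $1-\alpha_n-C/p$, we have $\hat H\asymp H_j(\xi;m)$ and*
$$\check\theta-\theta=\beta^{-1}\mathsf E_{R+1}[\varepsilon_{j,t}u_t^\top\hat h]+r_n,\qquad|r_n|\lesssim\lambda\hat H\Big(\frac k{\sqrt m}+\frac1{\sqrt p}\Big).$$
*Suppose also that $p\to\infty$, $\alpha_n\to0$, $k^2\log p=o(m)$, $\mathsf E_{R+1}\varepsilon_{j,t}^2\to_{\mathrm P}\sigma^2$ for a constant $\sigma^2>0$, and $\mathsf E_{R+1}\varepsilon_{j,t}^4=o_{\mathrm P}(n)$. Then*
$$\frac{\sqrt{n_0}\,|\hat\beta|\,(\check\theta-\theta)}{\hat\sigma_j\hat H}\xrightarrow{\mathcal L}\mathsf N(0,1).$$

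A suitable $m$ exists whenever $k\log p=o(\sqrt n)$. In that regime, with $\alpha_n\to0$ and $p\to\infty$, the choice $m=\lceil k^2\log p\rceil$ gives
$$|\check\theta-\theta|=O_{\mathrm P}\big(H_j(\xi;k^2\log p)/\sqrt n\big).\tag{3}$$

### 3.3 Lower Bound

Let $u_t$ and $\varepsilon_t$ be independent $\mathsf N(0,I)$ vectors, independent over time, and let $\beta=1$. Fix a network $A^0$. Let $\mathrm P_\delta$ be the law of the sample when $A=A^0+e_j\delta^\top$, and put
$$\mathcal N=\{\delta:\ \delta_j=0,\ |\delta|_0\le k,\ |\delta|_1\le k\lambda\}.$$
Here $\delta$ is a single vector and $\delta_j$ its $j$-th entry. An estimator may use $A^0$, $\rho$, $\beta$ and the error distribution.

**THEOREM 3.5 (Local Minimax Bound).** *There is $c_1>0$, depending only on $c$, with the following property. For every $A^0$ with zero diagonal and $|A^0|_\infty\le c$, every $(j,\xi)$, and every $k\le p$ with $k\lambda\le c_0$,*
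$$\inf_{\tilde\theta}\sup_{\delta\in\mathcal N}\mathrm P_\delta\Big(|\tilde\theta-\theta|\ge\frac{c_1}{\sqrt n}H_j\big(\xi;k^2/\log(ek)\big)\Big)\ge\frac1{10},$$
*where the index is evaluated at $A^0$.*

The index changes by at most a constant factor over $\mathcal N$, because $|\delta^\top x|\le k\lambda|x|_\infty$. Our upper bounds apply on $\mathcal N$ with $W=A^0$, $\rho=1$ and $(1+c)/2$ in place of $c$. By (1), the optimal error is therefore $H_j(\xi;k^2)/\sqrt n$ times a factor between the orders $1/\sqrt{\log(ek)}$ and $\sqrt{\log p}$.

## 4 Examples

The table evaluates the index for a link $A_{jl}$, with $k^2<p$. The first four rows assume that $j$ is non-dominant and use (2). The last row follows by taking $s=-1$.

| Followers of $l$ | Order of $H_j(e_l;k^2)$ |
|---|---|
| Bounded column sum | $1$ |
| $N$ followers, each with weight $w$ | $1+w\sqrt{\min(N,k^2)}$ |
| $i$-th weight of order $i^{-\gamma}$, $0\le\gamma<1/2$ fixed | $k^{1-2\gamma}$ |
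| $i$-th weight of order $i^{-\gamma}$, $\gamma>1/2$ fixed | $1$ |
| Same followers and weights as $j$ | $1$ |

A unit that everyone follows with weight $c/k$ has column sum of order $p/k$, yet its index is bounded. A unit with only $k^2$ followers of weight $c$ has the same index, in order, as the center of a full star. When $N\le k^2/\log(ek)$ in the second row, Theorem 3.5 and (3) agree up to constants. Since $\sum_{i,l}A_{il}^2\le p$, at most $p/x$ units have $|Be_l|_2^2>1+x$, so large indices are confined to few columns.

Finally, no formula based on columns $j$ and $l$ can remove the logarithms.

**PROPOSITION 4.1 (Both Logarithms Occur).** *In the setting of Section 3.3, take $\xi=e_l$ and a set $F$ of $\lceil p/2\rceil$ units other than $j$ and $l$.*

*(i) Let $A^0_{il}=c/2$ for $i\in F$, with all other entries zero. Suppose $p$ is large, $2\le k\le p^{1/3}$ and $k\log p\le\sqrt n$. Then every estimator has error at least $ck\lambda/32$, with probability at least $1/4$, for some $\delta\in\mathcal N$.*

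*(ii) Let $p=k^3$ with $k$ large. Take a set $D$ of $q=\lceil k^{3/2}\rceil$ further units, and add to this network the entries $A^0_{ii'}=c/(2q)$ for $i\in F$, $i'\in D$. For all sufficiently large $n$, some estimator has error at most $Ck/\sqrt{n\log k}$, with probability at least $0.95$, for every $\delta\in\mathcal N$.*

Part (i) also shows that the rate for $\hat A$ in Theorem 3.2 is optimal. A single link can be as hard to estimate as its entire row in $\ell_1$ norm.

# Appendix

## A Detailed Proofs

### A.1 Some Useful Lemmas

**LEMMA A.1 (Maximum Principle).** *Let $|A|_\infty\le c<1$ and $v=B^{-\top}d$. For every index set $S$,*
$$|d_S|_1\le2|v_S|_1+c|d_{S^c}|_1.$$

*Proof.* Define $f$ by $f_S=\operatorname{sign}(d_S)$ and $f_i=(Af)_i$ for $i\notin S$. A solution exists because $I-A_{S^cS^c}$ is invertible. We have $|f_{S^c}|_\infty\le c\max(1,|f_{S^c}|_\infty)$, and hence $|f_{S^c}|_\infty\le c$. The vector $Bf$ vanishes outside $S$ and is bounded by 2 on $S$. Therefore
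$$|d_S|_1-c|d_{S^c}|_1\le f^\top d=(Bf)^\top v\le2|v_S|_1.\qquad\square$$

Write $\Xi_r^\varepsilon=\mathsf E_r[\varepsilon_tu_t^\top]$ and $\Xi_r^u=\mathsf E_r[u_tu_t^\top]-I$. Set $\lambda_r=2^{-r/2}k\lambda$ for $1\le r\le R$, and $\lambda_0=\lambda_{R+1}=\lambda$.

**LEMMA A.2 (Concentration).** *Assume (A1)–(A2). If $x_t$ is $\mathcal G_t$-measurable, then for constants $D,\omega>0$,*
$$\mathrm P\big(|\mathsf E_rx_t^\top u_t|>KD\omega|I_r|^{-1/2},\ \mathsf E_r|x_t|_2^2\le D^2\big)\le2e^{-\omega^2/2}.\tag{A.1}$$
*If $h$ depends only on data preceding $I_r$, then on $\mathcal E$, outside an event of probability $4p^{-5}$,*
$$|\Xi_r^\varepsilon h|_\infty+|\Xi_r^uh|_\infty\lesssim\lambda_r|h|_2.\tag{A.2}$$

*Proof.* For real $a$, the partial products of $\exp(ax_t^\top u_t-a^2K^2|x_t|_2^2/2)$ form a supermartingale. Markov's inequality gives (A.1).

For (A.2), normalize $|h|_2=1$. The block sizes and $k\lambda\le c_0$ give $|I_r|\ge\log p$ and $\sqrt{(\log p)/|I_r|}\lesssim\lambda_r$. Apply (A.1) to $x_t=\varepsilon_{i,t}h$. Apply Bernstein's inequality to $u_{i,t}u_t^\top h-h_i$, which are conditionally sub-exponential martingale differences. Take each bound at level $2p^{-6}$ and sum over $i$. $\square$

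We apply Lemma A.2 to at most $Cp^4$ vectors. The inequalities in Sections A.2 and A.3 are understood on the resulting event, which has probability at least $1-\alpha_n-C/p$.

**LEMMA A.3 (Moment Matching).** *Let $L\ge1$ be an integer and $0<|x|\le M/2$. There are $\pi\le L|x|/M$ and probability measures $\nu,\nu'$ on $[-M,M]$ such that*
$$\mu=(1-\pi)\,\mathrm{Dirac}_0+\pi\nu,\qquad\mu'=(1-\pi)\,\mathrm{Dirac}_x+\pi\nu'$$
*are probability measures with the same moments up to order $L$.*

*Proof.* For a polynomial $P$ of degree at most $L$, Bernstein's polynomial inequality states that $|P'(z)|\le L(M^2-z^2)^{-1/2}\sup_{[-M,M]}|P|$ on $(-M,M)$. Hence $P\mapsto P(x)-P(0)$ has norm at most $2L|x|/M$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\gamma_+-\gamma_-$ with at most that total variation. Taking $P=1$ shows that $\gamma_+$ and $\gamma_-$ have the same mass $a\le L|x|/M$. Divide $\mathrm{Dirac}_0+\gamma_+$ and $\mathrm{Dirac}_x+\gamma_-$ by $1+a$. $\square$

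### A.2 Proofs of Section 3.1

**Proof of Theorem 3.1.** On the cone, Lemma A.1 gives $(1-c\nu)|d_S|_1\le2k|v|_\infty$. Also $|d|_2\le|d|_1\le(1+\nu)|d_S|_1$. This proves the lower bounds.

For the star with center $l$, take a set $F'$ of $N'$ followers and put $d=e_l-\mathbf 1_{F'}/(cN')$. Then $B^{-\top}d=-\mathbf 1_{F'}/(cN')$ and $|d|_1\ge|d|_2\ge1$. For the first upper bound take $N'=N$ and $S=\{l\}$. For the second take $N'=k-1$ and $S=F'\cup\{l\}$. $\square$

**Proof of Theorem 3.2.** *Step 1: moments.* For $A'\in\mathcal A$ and $|\beta'|\le K$, put
$$V=(A'-A)B^{-1},\qquad Q=\beta V+(\beta'-\beta)I.$$
Both have bounded row sums. The residual equals $(I-V)\varepsilon_t-Qu_t$, so
$$\hat g_r(A',\beta')=-Q+(I-V)\Xi_r^\varepsilon-Q\Xi_r^u,\qquad QB=\beta'B-\beta(I-A').\tag{A.3}$$
By (A.2) for the unit vectors, $|\hat g_0(A',\beta')+Q|_{\max}\le C_1\lambda$ for all $(A',\beta')$. Thus the truth is feasible in the first program, and any feasible pair has $|Q|_{\max}\le2C_1\lambda$.

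The absolute entries of $B$ sum to at most $2p$, so some column $i$ has $|Be_i|_1\le2$. Since $(QB)_{ii}=\beta'-\beta$, we obtain $|\hat\beta-\beta|\le4C_1\lambda$. It follows that $A$ is feasible in the second program. For $\tilde A$ and every $\hat A(\varrho)$, each paired with $\hat\beta$, we then have
$$|Q|_{\max}+|V|_{\max}\lesssim\lambda.\tag{A.4}$$

*Step 2: rows.* Put $\gamma=\varrho-\rho$. Let $d^\top$ be row $j$ of $\hat A(\varrho)-A$, and let $S$ be the support of $\delta_j$. Optimality gives $|\delta_j+d-\gamma w_j|_1\le|\delta_j-\gamma w_j|_1$, and hence $|d_{S^c}|_1\le|d_S|_1+2|\gamma|$.

Row $j$ of $V$ is $v_j^\top$, where $v_j=B^{-\top}d$. Lemma A.1 and (A.4) yield $(1-c)|d_S|_1\le Ck\lambda+2|\gamma|$. Consequently, for all $\varrho$,
$$|\hat A(\varrho)-A|_\infty+|V|_\infty+|Q|_\infty\lesssim k\lambda+|\gamma|.\tag{A.5}$$

*Step 3: the network effect.* It remains to show that $|\hat\rho-\rho|\lesssim k\lambda$. Case (i) is trivial. In case (ii), use the matrix $V$ belonging to $\tilde A$:
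$$|\hat\rho-\rho|=\frac{|(VB)_{j^*l^*}|}{|W_{j^*l^*}|}\lesssim\frac{\lambda|Be_{l^*}|_1}{|W_{j^*l^*}|}\lesssim k\lambda.$$

In case (iii), let $\iota_j$ be the indicator of the support of $w_j$. By (A.2), $|\Xi_0^\varepsilon\iota_j|_\infty+|\Xi_0^u\iota_j|_\infty\lesssim c_0$. For $x_t=p^{-1}\sum_j\varepsilon_{j,t}\iota_j$, Minkowski's inequality gives
$$\mathsf E_0|x_t|_2^2\le K^2p^{-2}\sum_lN_l^2\lesssim k^2.$$
Hence $|\mathsf E_0x_t^\top u_t|\lesssim k\lambda$ by (A.1). Since $W$ has zero diagonal, (A.3) and (A.5) give
$$U(\varrho)=-\frac\beta p\sum_j\iota_j^\top v_j+O(k\lambda+c_0|\gamma|).\tag{A.6}$$
At the grid point nearest to $\rho$, (A.5) and (A.6) show that $J\lesssim k\lambda$. Therefore $J(\hat\rho)\lesssim k\lambda$.

Now take $\varrho=\hat\rho$. Enlarge $S$ by the positions of the $k$ largest entries of $\hat\delta_j(\hat\rho)$, so that $|S|\le2k$. Dropping the index $j$, we have
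$$|d_{S^c}-\gamma w_{S^c}|_1\le J(\hat\rho)\lesssim k\lambda,\qquad|v_S|_1\lesssim k\lambda.$$
Let $A^+$ be the positive part of $A_{S^cS^c}$. Restrict the identity $v=d+A^\top v$ to $S^c$. Replacing $A_{S^cS^c}$ by $A^+$ costs at most $c_0|v|_1$ in $\ell_1$ norm, so
$$\big|v_{S^c}-\gamma(I-A^+)^{-\top}w_{S^c}\big|_1\lesssim k\lambda+c_0|\gamma|.$$
By the Neumann series, $(I-A^+)^{-\top}w_{S^c}\ge w_{S^c}$ entrywise. The average of $|w_{S^c}|_1$ over rows is at least $1/K$. Thus (A.6) gives
$$|U(\hat\rho)|\ge K^{-2}|\gamma|-C(k\lambda+c_0|\gamma|).$$
For small $c_0$, this implies $|\gamma|\lesssim k\lambda$. $\square$

### A.3 Proofs of Section 3.2

From now on $V$ and $Q$ belong to $(\hat A,\hat\beta)$. Thus $|V|_\infty+|Q|_\infty\lesssim k\lambda$ and $|Q|_{\max}\lesssim\lambda$.

**LEMMA A.4.** *For every grid loading $x=\xi+se_j$, we have $|b_R(x)-Bx|_\infty\lesssim\lambda|Bx|_{[k^2]}$. If $k^2\le m\le c_0^2/\lambda^2$, then $\hat H\asymp|B\hat x|_{[m]}\asymp H_j(\xi;m)$.*

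*Proof.* Put $b^\circ=(\hat\beta/\beta)Bx$ and $H=|Bx|_{[k^2]}$. The second identity in (A.3) gives $b^\circ=\hat Bx+\hat\beta^{-1}Qb^\circ$. The first then gives, for any $h$,
$$\hat Bx-\hat\beta^{-1}\hat g_rh-b^\circ=\hat\beta^{-1}\big\{Q(h-b^\circ)-(I-V)\Xi_r^\varepsilon h+Q\Xi_r^uh\big\}.\tag{A.7}$$
Let $D_r=|b_r(x)-b^\circ|_\infty$ and $h_r=\mathcal T_{2^r}b_{r-1}(x)$. Since $2^r\le2k^2$, the inequalities (1) imply
$$|h_r|_2\le CH+2^{r/2}D_{r-1},\qquad|h_r-b^\circ|_\infty\le2^{-r/2}|h_r|_2+D_{r-1}.$$
The vector $h_r$ depends only on earlier blocks. Hence (A.2) and (A.7) give, for some constant $C_3$,
$$D_0\le C_3k\lambda H,\qquad D_r\le C_3k\lambda\,(2^{-r/2}H+D_{r-1}).$$
If $C_3c_0\le1/4$, induction yields $D_r\le2C_3k\lambda2^{-r/2}H$. In particular $D_R\le2C_3\lambda H$. Also $|b^\circ-Bx|_\infty\lesssim\lambda H$, which proves the first claim.

It follows that $|b_R(x)-Bx|_{[m]}\le C\sqrt m\lambda|Bx|_{[m]}\le\frac12|Bx|_{[m]}$ on the grid. A minimizer in Definition 2.1 has $|s|\le2\sqrt p/(1-c)$. Rounding it toward zero to a grid point increases the norm by at most $p^{-1/2}|Be_j|_2\le1$. Since $H_j(\xi;m)\ge1-c$, the second claim follows. $\square$

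**Proof of Theorem 3.3.** Since $A_{jj}=\xi_j=0$, we have $\theta=\hat s-(B\hat x)_j$. Thus $|\hat\theta-\theta|\le|b_R(\hat x)-B\hat x|_\infty$. Apply Lemma A.4. $\square$

**Proof of Theorem 3.4.** By (A.3), $\operatorname{tr}(BQ)=p(\hat\beta-\beta)$. Hence
$$p(\check\beta-\beta)=-\operatorname{tr}\{(\hat B-B)Q\}-\operatorname{tr}(\hat BQ\,\Xi^u_{R+1})+\mathsf E_{R+1}[u_t^\top\hat B(I-V)\varepsilon_t].$$
The first two terms are $O(pk\lambda^2)$. On $\mathcal E$, each coordinate of $\hat B(I-V)\varepsilon_t$ has bounded mean square. The last term is therefore $O(\sqrt p\,\lambda)$ by (A.1). We obtain
$$|\check\beta-\beta|\lesssim k\lambda^2+\lambda/\sqrt p.\tag{A.8}$$

Put $b=\hat B\hat x-\hat\beta^{-1}\hat g_{R+1}\hat h$ and $b^\circ=(\hat\beta/\beta)B\hat x$. Then
$$\check\theta-\theta=\frac{\check\beta}{\hat\beta}(b^\circ-b)_j+\Big(1-\frac{\check\beta}\beta\Big)(B\hat x)_j.$$
Lemma A.4 and (1) give $|\hat h-b^\circ|_\infty\lesssim\hat H(m^{-1/2}+\lambda)$. As $\lambda\le m^{-1/2}$, (A.7) and (A.2) imply
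$$(b^\circ-b)_j=\hat\beta^{-1}(\Xi^\varepsilon_{R+1}\hat h)_j+O(k\lambda\hat H/\sqrt m).$$
The linearization now follows from (A.8) and the bounds $|\hat\beta-\beta|\lesssim\lambda$, $|\Xi^\varepsilon_{R+1}\hat h|_\infty\lesssim\lambda\hat H$ and $|B\hat x|_\infty\lesssim\hat H$. Together with (A.1), it gives (3).

The variables $\varepsilon_{j,t}u_t^\top\hat h/(\sqrt{n_0}\hat H)$, $t\in I_{R+1}$, are martingale differences. Their conditional variances sum to $\mathsf E_{R+1}\varepsilon_{j,t}^2\to_{\mathrm P}\sigma^2$. Their conditional fourth moments sum to $O(n^{-1}\mathsf E_{R+1}\varepsilon_{j,t}^4)=o_{\mathrm P}(1)$. These two conditions imply that their sum converges in law to $\mathsf N(0,\sigma^2)$ (Hall and Heyde, 1980, Corollary 3.1).

Finally, $\sqrt n\,r_n/\hat H\to_{\mathrm P}0$, and Minkowski's inequality gives $|\hat\sigma_j-(\mathsf E_{R+1}\varepsilon_{j,t}^2)^{1/2}|\lesssim k\lambda\to0$. Slutsky's lemma completes the proof. $\square$

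### A.4 Proof of Theorem 3.5

We first find a hard direction, which may be dense. We then conceal its small coordinates with sparse random perturbations.

Write $B=I-A^0$, $B_\zeta=B-e_j\zeta^\top$, $r_0=(1-c)/4$ and $\epsilon=1/200$. We may assume $2k\lambda\le r_0$. Since $A^0$ is known, we may take $\xi^\top\delta$ as the target.

*Step 1: likelihoods.* Let $|\zeta|_1,|d|_1\le r_0$ and $w=B_\zeta^{-\top}d$, so that $|w|_1\le1/3$. The one-period likelihood ratio of $\zeta+d$ against $\zeta$ is
$$(1-w_j)\exp\{\varepsilon_j\,d^\top y-(d^\top y)^2/2\},\qquad\varepsilon=B_\zeta y-u.\tag{A.9}$$
Under $\zeta$ we have $d^\top y=w^\top(u+\varepsilon)$. Therefore
$$\mathrm{KL}(\mathrm P_\zeta,\mathrm P_{\zeta+d})=n\{-\log(1-w_j)-w_j+|w|_2^2\}\le2n|w|_2^2.\tag{A.10}$$

For $d=ze_i$, expression (A.9) is an entire function $\ell(z)$. Write $z=x+\mathrm i\upsilon$ with $|z|\le r_0$, and put $g=(B_\zeta^{-1})_{ij}$. Then
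$$|\ell(z)|=\ell(x)\Big(1+\frac{\upsilon^2g^2}{(1-xg)^2}\Big)^{1/2}e^{\upsilon^2y_i^2/2}.$$
Under $\zeta+xe_i$, the variable $y_i$ is centered normal with variance at most $1/(2r_0^2)$. Hence $\mathsf E_\zeta|\ell(z)|\le e^{C|z|^2}$.

Append to the sample an independent observation $Z\sim\mathsf N(\xi^\top\zeta,\tau^2)$, where $\tau=\epsilon(1-c)/(12\sqrt n)$. When its mean is shifted by $z\xi_i$, the modulus of its density integrates to at most $e^{|z|^2/(2\tau^2)}$.

Let $\Phi(\zeta)$ be the probability of any fixed event in this enlarged experiment. By the bounds above, $z\mapsto\Phi(\zeta+ze_i)$ extends analytically to $|z|<r_0$, and
$$|\Phi(\zeta+ze_i)|\le e^{C_4n|z|^2},\tag{A.11}$$
where $C_4$ depends only on $c$. Set
$$L=\lceil\log(ek)\rceil,\qquad\eta=e^{-C_4-1},\qquad M=\eta\sqrt{L/n},\qquad m=\lfloor\eta^2k^2/L\rfloor.$$
Since $L\le3\log p$, we have $M\le\lambda$ and $\sqrt{L/n}<r_0$. Apply Cauchy's estimates to (A.11) on the circle of radius $\sqrt{L/n}$. At real $|x|\le M$, the Taylor remainder after degree $L$ is at most
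$$2e^{C_4L}\eta^{L+1}|x|/M\le e^{-L}|x|/M.$$
The measures of Lemma A.3 therefore satisfy
$$\Big|\int\Phi(\zeta+ze_i)\,(\mu-\mu')(dz)\Big|\le3e^{-L}L|x|/M.\tag{A.12}$$

If $m=0$, then $k$ is bounded, and so is the index in the theorem. In that case compare $\delta=0$ with $\delta=\epsilon(1-c)e_i/\sqrt n$, where $|\xi_i|=1$. By (A.10) and Pinsker's inequality, their total variation distance is at most $\epsilon$, which proves the claim. Assume henceforth that $m\ge1$. By (1), it suffices to prove the bound with $H=H_j(\xi;m)$.

*Step 2: the hard direction.* The number $H$ is the distance from $B\xi$ to the line through $Be_j$ in the norm $|\cdot|_{[m]}$. By duality there is a vector $v$ of dual norm at most one with
$$v^\top Be_j=0,\qquad v^\top B\xi=H.$$
Since $|x|_{[m]}\le\min(|x|_2,\sqrt m|x|_\infty)$, we have $|v|_2\le1$ and $|v|_1\le\sqrt m$. Put $d^*=\epsilon B^\top v/\sqrt n$. Then
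$$d_j^*=0,\qquad\psi:=\xi^\top d^*=\frac{\epsilon H}{\sqrt n}\ge12\tau,\qquad\Lambda:=\frac{L|d^*|_1}M\le\frac{2\epsilon\sqrt{mL}}\eta\le\frac k{100}.$$
For $|\zeta|_1\le r_0$, the vector $w=B_\zeta^{-\top}d^*$ solves $w=\epsilon v/\sqrt n+w_jB^{-\top}\zeta$. As $|B^{-\top}\zeta|_2\le1/4$, we get $|w|_2\le4\epsilon/(3\sqrt n)$. Thus (A.10) gives
$$\mathrm{TV}(\mathrm P_\zeta,\mathrm P_{\zeta+d^*})\le0.01.\tag{A.13}$$

*Step 3: two priors.* For each $i$ with $0<|d_i^*|\le M/2$, apply Lemma A.3 with $x=-d_i^*$ to obtain $\mu_i,\mu_i',\pi_i$. Draw these coordinates of $\zeta$ independently, from $\mu_i$ under prior 0 and from $\mu_i'$ under prior 1. Set all other coordinates to zero.

Call a coordinate *active* if it is drawn from the mixture component of weight $\pi_i$. Let $G$ be the event that at most $q=\lfloor k/2\rfloor$ coordinates are active. Since $\sum_i\pi_i\le\Lambda$, Markov's inequality gives $G$ probability at least $0.98$.

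On $G$ we have $|\zeta|_1\le qM+|d^*|_1\le kM\le k\lambda$. This remains true when some coordinates follow one prior and the rest follow the other. Under prior 0, $\zeta\in\mathcal N$ on $G$.

Under prior 1, $\zeta+d^*$ is supported on the active coordinates and on those with $|d_i^*|>M/2$. There are at most $2\Lambda\le k/50$ of the latter. On $G$ its $\ell_1$ norm is also at most $qM+|d^*|_1$, so $\zeta+d^*\in\mathcal N$.

*Step 4: comparing the priors.* Replace $\mu_i$ by $\mu_i'$ one coordinate at a time, and track the expectation of $\Phi(\zeta)\mathbf 1_G$. Condition on the other coordinates, of which $n_i$ are active.

- If $n_i<q$, the change is bounded by (A.12).
- If $n_i=q$, only the inactive component contributes. The change is bounded by (A.12) plus $\pi_i$.
- If $n_i>q$, the change is zero.

Chernoff's bound gives $\mathrm P(n_i\ge q)\le e^{2\Lambda-q}\le e^{1-k/4}$. Summing over $i$,
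$$\big|\mathsf E^{(0)}[\Phi\mathbf 1_G]-\mathsf E^{(1)}[\Phi\mathbf 1_G]\big|\le\Lambda\,(3e^{-L}+e^{1-k/4})\le\frac{3/e+4}{100}<0.06.\tag{A.14}$$

*Step 5: conclusion.* Suppose that $|\tilde\theta-\xi^\top\delta|<\psi/4$ with probability at least $0.9$ for every $\delta\in\mathcal N$. Let $\Phi$ be the probability of the event $\{\tilde\theta-Z\le\psi/2\}$. Since $\psi/4\ge3\tau$, we have $|Z-\xi^\top\zeta|<\psi/4$ with probability at least $0.99$.

Under prior 0, $\Phi(\zeta)\ge0.89$ on $G$, so $\mathsf E^{(0)}[\Phi\mathbf 1_G]\ge0.87$.

Under prior 1 and on $G$, the inequality $\tilde\theta>\xi^\top\zeta+3\psi/4$ has probability at least $0.9$ under $\mathrm P_{\zeta+d^*}$. By (A.13), $\Phi(\zeta)\le0.12$. This contradicts (A.14). $\square$

### A.5 Proof of Proposition 4.1

Unit $j$ has no followers in either network. With $v=(I-A^0)^{-\top}\delta$, we therefore have $v_j=0$ and
$$Y_t:=y_{j,t}-u_{j,t}=v^\top(u_t+\varepsilon_t)+\varepsilon_{j,t},\qquad\theta=\delta_l.$$
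The other outcomes do not depend on $\delta$.

*(i)* Draw $S$ uniformly among the subsets of $F$ of size $k-1$, and put
$$\delta_S=\frac\lambda4\Big(\mathbf 1_S-\frac c2(k-1)e_l\Big)\in\mathcal N.$$
Then $v=\lambda\mathbf 1_S/4$ and $|\theta|\ge ck\lambda/16$. Let $L_S$ be the likelihood ratio against $\delta=0$. Put $a=\lambda^2(k-1)/8$ and $b=\lambda^2|S\cap S'|/8$. A Gaussian integral gives
$$\mathsf E[L_SL_{S'}]=\{(1-b)^2-a^2\}^{-n/2}\le e^{n(2b+a^2)}\le e^{1/64}p^{|S\cap S'|/4}.$$
For independent $S$ and $S'$, the overlap is hypergeometric, and its moment generating function is bounded by the binomial one. The mixture therefore satisfies
$$1+\chi^2\le\exp\big(1/64+k^2p^{1/4}/|F|\big)\le\exp\big(1/64+2p^{-1/12}\big).$$
For large $p$, its total variation distance from $\mathrm P_0$ is at most $1/2$. The claim follows by testing $\delta=0$ against the mixture.

*(ii)* Put $\mu=c\sqrt n\sum_{i\in F}\delta_i/(2q)$, so that $|\mu|\le k\sqrt{\log p}/q$. Then
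$$\sqrt n\,v_l=\sqrt n\,\theta+q\mu,\qquad\sqrt n\,v_i=\sqrt n\,\delta_i+\mu\quad(i\in D).$$
Let $X=n^{-1/2}\sum_tY_tu_t$. For fixed $k$ and $p$, uniformly over $\mathcal N$,
$$X-\sqrt n\,v=n^{-1/2}\sum_t\varepsilon_{j,t}u_t+o_{\mathrm P}(1)\xrightarrow{\mathcal L}\mathsf N(0,I).$$
With $\omega^2=(\log k)/4$, define
$$\sqrt n\,\tilde\theta=X_l-\frac{e^{\omega^2/2}}\omega\sum_{i\in D}\sin(\omega X_i).$$
This is a Lipschitz function of $X$, so it suffices to treat $X\sim\mathsf N(\sqrt n\,v,I)$. At most $k$ of the $\delta_i$ are nonzero. Hence the subtracted term has mean
$$\frac1\omega\sum_{i\in D}\sin(\omega\sqrt n\,v_i)=q\mu+O\Big(q\omega^2|\mu|^3+\frac k\omega\Big)=q\mu+O\Big(\frac k\omega\Big),$$
where we used $q|\mu|^3\le(\log p)^{3/2}$. Its variance is at most $qk^{1/4}/\omega^2\le k^2/\omega^2$. Chebyshev's inequality gives $\sqrt n|\tilde\theta-\theta|\le Ck/\sqrt{\log k}$ with the stated probability. $\square$
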